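\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\DeclareMathOperator{\eco}{e-conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Exact Conditions for Converse Duality\\ in Evenly Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
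Fajardo, Grad and Vidal proved converse duality for an evenly convex perturbation function whose projected epigraph is evenly convex and functionally representable. We replace this hypothesis by two necessary and sufficient conditions. One applies to arbitrary proper functions on locally convex spaces. The other involves only the $c$-conjugate, and it is exact precisely in the spaces without support sets. We then show that strict constraints can make the hypothesis on the projection unnecessary. In a reflexive space, a bounded convex objective on a bounded open feasible set has zero duality gap under every evenly convex perturbation with a metrizable parameter space. This property characterizes reflexivity, and its version for smooth objectives characterizes the spaces not containing $c_0$. We determine all coercive evenly convex objectives on a reflexive space that are gap-free in this sense. In infinite dimensions none of them is lower semicontinuous.

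\section{Introduction}

A primal-dual pair of optimization problems is in \emph{converse duality} when the two optimal values agree and the primal one is attained. For convex and lower semicontinuous data this is usually derived from a closedness or an interiority condition \cite{B,Z}. It can also be characterized by the subdifferentiability of the dual value function at the origin, as is done for convex infinite programs in \cite{DGLV}.

Strict inequality constraints lead outside this class of data. They define the evenly convex (e-convex) sets of Fenchel \cite{Fe}. The corresponding functions were studied in \cite{RVP}, and the $c$-conjugation adapted to them in \cite{MLVP}. Perturbational duality for this conjugation was developed in \cite{F}. Fajardo, Grad and Vidal \cite[Prop.~3.1]{FGV} proved that a proper e-convex perturbation function $\Phi$ on $X\times Y$ yields converse duality provided that
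\begin{equation}\label{C5}\tag{$\overline{\rm C5}$}
C:={\Pr}_{Y\times\R}(\epi\Phi)\ \text{ is e-convex and functionally representable.}
\end{equation}
The second requirement means that $(y,\inf\{r:(y,r)\in C\})\in C$ whenever this infimum is finite. Later work on the scheme includes characterizations of zero duality gap and of dual attainment for DC problems \cite{FV}.

We improve the theorem of \cite{FGV} in two directions. The first is to replace \eqref{C5} by conditions that are also necessary. Theorem~\ref{th:local} is an elementary result of this kind, which contains that theorem and needs no convexity of $\Phi$. Theorem~\ref{th:dual} gives a criterion in terms of $\Phi^c$ alone and identifies all spaces $X$ in which it is exact.

The second direction is to find out when the e-convexity of $C$ can simply be deleted. Consider the minimization of $\|x\|^2$ over the unit ball of $\ell_2$. If the ball is closed, a single scalar perturbation can produce any prescribed finite duality gap. If it is open, converse duality holds for every e-convex perturbation function with metrizable $Y$. Thus even convexity can enforce a regularity that lower semicontinuity cannot. Theorem~\ref{th:tight} characterizes the coercive objectives on a reflexive space for which this happens, and Theorem~\ref{th:spaces} determines the Banach spaces in which it happens for bounded open feasible sets. The geometric tool is a gliding hump argument that goes back to Fonf's work on boundaries of Banach spaces \cite{Fo1,Fo2}. We know of no earlier application of it to duality gaps.

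Section~\ref{se2} fixes the notation and recalls the facts we use. Sections~\ref{se3} and~\ref{se4} contain the two characterizations of converse duality, Section~\ref{se5} treats duality without regularity conditions, and Section~\ref{se6} records what remains open.

\section{Preliminaries}\label{se2}

Let $X$ and $Y$ be real separated locally convex spaces (lcs). A set $D\subseteq X$ is \emph{e-convex} if each $z\notin D$ admits $u^*\in X^*$ with $\la x-z,u^*\ra<0$ for all $x\in D$. For any $D$, the points $z$ admitting no such $u^*$ form the \emph{e-convex hull} $\eco D$. Open convex sets, closed convex sets and intersections of e-convex sets are e-convex. A function is \emph{e-convex} if its epigraph is. We write $\delta_D$ for the indicator function, $\cl f$ for the lower semicontinuous (lsc) hull and $f^*$ for the Fenchel conjugate.

For $(x^*,u^*,\alpha)\in X^*\times X^*\times\R$, let $c(x,(x^*,u^*,\alpha))$ be $\la x,x^*\ra$ if $\la x,u^*\ra<\alpha$, and $+\infty$ otherwise. The functions $c(\cdot,(x^*,u^*,\alpha))-\beta$ with $\beta\in\R$ are called \emph{$c$-elementary}. Every supremum of such functions is e-convex. The \emph{$c$-conjugate} of a proper function $f$ is
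\begin{align*}
f^c(x^*,u^*,\alpha)&=\sup_{x\in\dom f}\{c(x,(x^*,u^*,\alpha))-f(x)\}\\
&=\begin{cases}f^*(x^*)&\text{if }\la\cdot,u^*\ra<\alpha\text{ on }\dom f,\\ +\infty&\text{otherwise.}\end{cases}
\end{align*}

Throughout, $\Phi:X\times Y\to\R\cup\{+\infty\}$ is such that the objective $F:=\Phi(\cdot,0)$ is proper. The pair of problems considered in \cite{FGV} is
\[
(GP)\quad\inf_{x\in X}\Phi(x,0),\qquad\quad
(GD_c)\quad\sup_{y^*,v^*\in Y^*,\ \alpha>0}\{-\Phi^c((0,y^*),(0,v^*),\alpha)\}.
\]
Put $p(y)=\inf_x\Phi(x,y)$. Since one may always choose $(v^*,\alpha)=(0,1)$,
\begin{equation}\label{eq:d}
d:=v(GD_c)=\sup_{y^*\in Y^*}\{-\Phi^*(0,y^*)\}=p^{**}(0)\le p(0)=v(GP).
\end{equation}
Converse duality thus means that $F(x)\le d$ for some $x$. If $\Phi$ is convex, then so is $p$, and
\begin{equation}\label{eq:cl}
p^{**}(y)=\cl p(y)\qquad(y\in\dom p).
\end{equation}
Indeed, this is the Fenchel--Moreau theorem if $\cl p$ is proper, and otherwise both sides are $-\infty$.

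The next lemma is known (cf.\ \cite{MLVP,RVP}), and the one after it rests on the familiar segment property of e-convex sets. We include the short proofs.

\begin{lemma}\label{le:struct}
If $f$ is proper and e-convex, then $f^{**}=\cl f$ is proper and coincides with $f$ on $\eco(\dom f)$.
\end{lemma}
\begin{proof}
Let $z\in\eco(\dom f)$ and let $r<f(z)$ be real. There is $(x^*,s)$ with $\la x-z,x^*\ra+s(t-r)<0$ for all $(x,t)\in\epi f$. Clearly $s\le0$, and $s\ne0$ by the choice of $z$. Taking $s=-1$, we get $r+\la\cdot-z,x^*\ra\le f$, so $f^{**}(z)\ge r$. In particular $f$ has a continuous affine minorant, which gives the first assertion.
\end{proof}

\begin{lemma}\label{le:section}
If $\Phi$ is e-convex and $y\in\dom p$, then $\Phi^{**}(\cdot,y)=(\Phi(\cdot,y))^{**}$. In particular, $p(y)=\inf_x\Phi^{**}(x,y)$.
\end{lemma}
\begin{proof}
The inequality ``$\le$'' is clear. Let $(x_0,y)\in\dom\Phi$ and $(x,y)\in\dom\Phi^{**}\subseteq\cl\dom\Phi$, and put $x_t=tx_0+(1-t)x$ for $0<t<1$. Every open halfspace containing $\dom\Phi$ contains $(x_t,y)$. By Lemma~\ref{le:struct},
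\[
\Phi(x_t,y)=\Phi^{**}(x_t,y)\le t\Phi(x_0,y)+(1-t)\Phi^{**}(x,y).
\]
Letting $t\downarrow0$ gives $(\Phi(\cdot,y))^{**}(x)\le\Phi^{**}(x,y)$.
\end{proof}

Section~\ref{se5} uses the following classical facts on Banach spaces; see \cite{AK} for the first three and \cite{J} for the last.
\begin{enumerate}
\item[(B1)] In a reflexive space, bounded sequences have weakly convergent subsequences, and each point of the weak closure of a bounded set is the weak limit of a sequence in that set.
\item[(B2)] A normalized weakly null sequence has a basic subsequence. The coefficient functionals of a normalized basis of a reflexive space are bounded and span a norm dense subspace of the dual.
\item[(B3)] In a space with no subspace isomorphic to $c_0$, a series whose finite subsums are bounded converges unconditionally, and the set of all its subsums is compact.
\item[(B4)] If $X$ is not reflexive, there are sequences $(x_n)$ and $(x_k^*)$ in the closed unit balls of $X$ and $X^*$ with $\la x_n,x_k^*\ra=1/2$ for $k\le n$ and $\la x_n,x^*_k\ra=0$ for $k>n$.
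\end{enumerate}

\section{Converse Duality and E-convex Hulls}\label{se3}

No convexity of $\Phi$ is assumed in this section. For $y^*\in Y^*$ put $\Phi_{y^*}(x,y)=\Phi(x,y)-\la y,y^*\ra$, so that $d=\sup_{y^*}\inf\Phi_{y^*}$ by \eqref{eq:d}.

\begin{lemma}\label{le:axis}
A point $(0,r)$ lies outside $\eco C$ if and only if there is $y^*\in Y^*$ with $\Phi_{y^*}(x,y)>r$ for all $(x,y)$.
\end{lemma}
\begin{proof}
It lies outside $\eco C$ if and only if some $(y^*,s)$ satisfies $\la y,y^*\ra+s(t-r)<0$ for all $(y,t)\in C$. As $(0,t)\in C$ for all large $t$, necessarily $s<0$. For $s=-1$ the inequality is the stated one.
\end{proof}

We weaken the two halves of \eqref{C5} as follows:
\begin{gather}
(\eco C)\cap(\{0\}\times\R)=C\cap(\{0\}\times\R),\label{E}\tag{E}\\
\Phi_{y^*}\text{ attains its infimum on $X\times Y$ whenever }\inf\Phi_{y^*}=d.\label{L}\tag{L}
\end{gather}
Condition \eqref{E} is modelled on closedness regarding a set, as used in \cite{B}. Condition \eqref{L} is void if $(GD_c)$ has no solution.

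\begin{theorem}\label{th:local}
Condition \eqref{E} implies $v(GP)=v(GD_c)$. If $v(GP)$ is finite, converse duality holds if and only if \eqref{E} and \eqref{L} hold, and both are implied by \eqref{C5}.
\end{theorem}
\begin{proof}
By Lemma~\ref{le:axis}, $(0,r)\in\eco C$ for $r>d$ and $(0,r)\notin\eco C$ for $r<d$. For finite $d$, the same lemma shows that $(0,d)\in\eco C$ is equivalent to \eqref{L}.

Under \eqref{E} we have $(0,r)\in C$ for all $r>d$, hence $v(GP)=d$. If this value is finite and \eqref{L} holds, then also $(0,d)\in C$, which is converse duality. Conversely, if $(0,d)\in C$, then \eqref{L} holds and both sides of \eqref{E} equal $\{0\}\times[d,+\infty)$. Finally, the first half of \eqref{C5} gives \eqref{E}. The second half then gives $(0,d)\in C$, hence \eqref{L}.
\end{proof}

Finiteness of $v(GP)$ is implicit in \cite[Prop.~3.1]{FGV}, as $\Phi(x,y)=x$ on $\R\times\R$ shows. Condition \eqref{C5} can fail even if $\Phi$ is e-convex and converse duality holds at every feasible parameter.

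\begin{example}\label{ex:stadium}
Let $X=\R$, $Y=\R^2$, and let $\Phi$ be the indicator function of the e-convex set
\[
\{(x,y):\ |x|\le1,\ (y_1-x)^2+y_2^2\le1,\ x+y_2<2\}.
\]
On $\dom p$ we have $p=p^{**}=0$, with attainment. The set $\dom p$ is the sum of $[-1,1]\times\{0\}$ and the closed unit disc, with the point $(1,1)$ removed. The only supporting line through $(1,1)$ contains $(0,1)\in\dom p$. Hence $C=\dom p\times[0,+\infty)$ is not e-convex.
\end{example}

\section{Converse Duality and the $c$-Conjugate}\label{se4}

In this section $\Phi$ is e-convex and $d$ is finite. The dual value function
\[
q(x^*)=\inf_{y^*\in Y^*}\Phi^c((x^*,y^*),(0,0),1)=\inf_{y^*\in Y^*}\Phi^*(x^*,y^*)
\]
is convex, with $q(0)=-d$. Let $\sigma$ be the weak$^*$ lsc hull of its directional derivative $q'(0;x^*)=\inf_{t>0}(q(tx^*)-q(0))/t$. Let $K$ be the projection of $\dom\Phi^c$ onto the variables $(u^*,\alpha)$. Thus $(u^*,\alpha)\in K$ means that, for some $v^*\in Y^*$,
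\begin{equation}\label{eq:valid}
\la x,u^*\ra+\la y,v^*\ra<\alpha\qquad\text{for all }(x,y)\in\dom\Phi .
\end{equation}
We consider the slope condition
\begin{equation}\label{S}\tag{S}
\sigma(-u^*)+\alpha>0\qquad\text{for all }(u^*,\alpha)\in K.
\end{equation}
Its instance $(u^*,\alpha)=(0,1)$ is a form of Gale's bounded steepness condition \cite{G}. The other instances account for the strict constraints.

\begin{lemma}\label{le:slope}
Let $S=\{x:\Phi^{**}(x,0)\le d\}$.
\begin{enumerate}
\item[i)] Converse duality holds if and only if some $x\in S$ satisfies $\la x,u^*\ra<\alpha$ for all $(u^*,\alpha)\in K$.
\item[ii)] \eqref{S} holds if and only if for each $(u^*,\alpha)\in K$ some $x\in S$ satisfies $\la x,u^*\ra<\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
The inequalities in i) say that $(x,0)\in\eco(\dom\Phi)$, so i) follows from Lemma~\ref{le:struct}.

For ii), note that $\la x,\cdot\ra\le\sigma$ is equivalent to $\la x,\cdot\ra\le q+d$, hence to $x\in S$. This gives the ``if'' part. Conversely, \eqref{S} with $(0,1)\in K$ gives $-1<\sigma(0)\le0$. An lsc convex function with a finite value is proper. Being also positively homogeneous, $\sigma$ is the supremum of its weak$^*$ continuous linear minorants. Therefore $\sigma(-u^*)=-\inf_{x\in S}\la x,u^*\ra$, which gives the ``only if'' part.
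\end{proof}

It remains to decide when the quantifiers in the lemma can be exchanged. Following Rolewicz \cite{R}, a nonempty closed convex set $A\subseteq X$ is a \emph{support set} if each of its points maximizes over $A$ some element of $X^*$ that is not constant on $A$.

\begin{theorem}\label{th:dual}
Condition \eqref{S} is always necessary for converse duality. For an lcs $X$ the following are equivalent:
\begin{enumerate}
\item[i)] for every lcs $Y$ and every e-convex $\Phi$ on $X\times Y$ with $v(GD_c)$ finite, \eqref{S} is necessary and sufficient for converse duality;
\item[ii)] $X$ contains no support set.
\end{enumerate}
\end{theorem}
\begin{proof}
Necessity is clear from Lemma~\ref{le:slope}.

ii)$\Rightarrow$i). Under \eqref{S}, the closed convex set $S$ is nonempty. Choose $\bar x\in S$ that maximizes over $S$ only functionals that are constant on $S$. Let $(u^*,\alpha)\in K$. Since $S\times\{0\}\subseteq\cl\dom\Phi$, we have $u^*\le\alpha$ on $S$. If $\la\bar x,u^*\ra=\alpha$, then $u^*=\alpha$ on $S$, contrary to Lemma~\ref{le:slope}\,ii). So Lemma~\ref{le:slope}\,i) applies to $\bar x$.

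i)$\Rightarrow$ii). Suppose that $A_0$ is a support set. After a translation, some $\varphi\in X^*$ takes both signs on $A_0$. Put $A=A_0\cap\ker\varphi$. For $a\in A$, choose $u_a^*$ that is maximized over $A_0$ at $a$ and is smaller at some $z\in A_0$. If $z\notin A$, join $z$ to a point of $A_0$ where $\varphi$ has the opposite sign; the open segment meets $A$. In either case we obtain $z_a\in A$ with $\la z_a-a,u_a^*\ra<0$. Fix $w$ with $\varphi(w)=1$. Adding multiples of $\varphi$, which changes nothing on $A$, we arrange that $\la w,u_a^*\ra=-1$ for all $a\in A$.

Let $Y=\R^A$ with the product topology, and define the e-convex function
\[
\Phi(x,y)=\begin{cases}|\varphi(x)|&\text{if }x-\varphi(x)w\in A\text{ and }\la x-a,u_a^*\ra<y_a\text{ for all }a\in A,\\+\infty&\text{otherwise.}\end{cases}
\]
We have $\Phi\ge0$, and $\Phi(x+tw,0)=t$ for $x\in A$ and $t>0$. Hence $v(GP)=d=0$ and $A\subseteq S$. A primal solution $x$ would lie in $A$ and violate the constraint indexed by $a=x$. So converse duality fails.

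Nevertheless \eqref{S} holds. Let $(u^*,v^*,\alpha)$ satisfy \eqref{eq:valid}. The functional $v^*$ depends only on the coordinates in some nonempty finite set $J\subseteq A$. Let $x\in A$ be the mean of the points $z_a$, $a\in J$, and put $y_a=0$ for $a\in J$ and $y_a=1$ otherwise. Then $(x,y)\in\dom\Phi$ and $\la y,v^*\ra=0$, so $\la x,u^*\ra<\alpha$. Now apply Lemma~\ref{le:slope}\,ii).
\end{proof}

\begin{corollary}\label{co:sep}
If $X$ is a separable Fr\'echet space and $Y$ is any lcs, converse duality is equivalent to \eqref{S}.
\end{corollary}
\begin{proof}
Let $(a_n)$ be dense in a closed convex set $A\subseteq X$. Choose $\lambda_n>0$ with sum $1$, decreasing so fast that $a=\sum\lambda_na_n$ converges. Then $a\in A$, and a functional maximized over $A$ at $a$ is constant on the $a_n$, hence on $A$. So $X$ has no support set.
\end{proof}

\begin{remark}
The averaging argument just used is classical \cite{R,BL}. It underlies the Kreps--Yan theorem (cf.\ \cite{Kr}), and separability plays a similar role for e-convex sets in \cite{DML}. A Banach space whose dual is not weak$^*$ separable has a support set \cite[Th.~1]{La}. Hence, for reflexive $X$, statement i) of Theorem~\ref{th:dual} is equivalent to separability. For arbitrary Banach spaces this equivalence holds under Martin's Maximum and fails in some other models of ZFC. The reason is that every nonseparable Banach space has a support set under that axiom \cite{T}, while consistently some nonseparable Banach space has none \cite{Ko}.
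\end{remark}

\section{Duality without Regularity Conditions}\label{se5}

Now let $X$ be a Banach space and fix a proper e-convex objective $F$ on $X$. An \emph{admissible perturbation} of $F$ is an e-convex function $\Phi:X\times Y\to\R\cup\{+\infty\}$ with $\Phi(\cdot,0)=F$, where $Y$ is any metrizable lcs. We call $F$ \emph{coercive} if $F\ge a\|\cdot\|-b$ for some $a>0$ and $b\in\R$. By Lemma~\ref{le:struct}, this is automatic when $\dom F$ is bounded. The points that are excluded only by strict constraints form the set
\[
R=\dom F^{**}\setminus\dom F.
\]

\begin{definition}
An \emph{enclosure} of $F$ is a decreasing sequence of e-convex sets $D_m\supseteq\dom F$ with $R\cap\bigcap_mD_m=\emptyset$. The function $F$ is \emph{tight} if for every enclosure there are $m$ and a weakly open set $W$ such that $D_m\cap W$ is nonempty and bounded.
\end{definition}

Tightness depends only on the two sets $\dom F$ and $\dom F^{**}$. A geometric condition implying it is given in Proposition~\ref{pr:open}.

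\subsection{Objectives with no duality gap}

The first two lemmas pass from perturbations to enclosures, and from sequences to perturbations with a gap.

\begin{lemma}\label{le:encl}
Let $0\in\dom F$ and let $\Phi$ be admissible. There is an enclosure $(D_m)$ with the following property: if $(x_k,y_k)\in\dom\Phi$ and $(y_k)$ converges, then for each $m$ some positive multiple of $D_m$ contains all the $x_k$.
\end{lemma}
\begin{proof}
Let $(V_m)$ be a decreasing base of neighbourhoods of $0$ in $Y$. Let $B_m$ consist of those $u^*$ for which \eqref{eq:valid} holds with $\alpha=1$ and some $v^*$ satisfying $|v^*|\le1$ on $V_m$. The sets
\[
D_m=\{x:\la x,u^*\ra<1\text{ for all }u^*\in B_m\}
\]
are e-convex, decrease, and contain $\dom F$.

Let $z\in R$. Lemma~\ref{le:section} gives $\Phi^{**}(z,0)<+\infty=\Phi(z,0)$. By Lemma~\ref{le:struct}, \eqref{eq:valid} holds for some $(u^*,v^*)$ with $\alpha=\la z,u^*\ra$. As $(0,0)\in\dom\Phi$, we have $\alpha>0$ and may take $\alpha=1$. Then $u^*\in B_m$ and $z\notin D_m$ for some $m$. So $(D_m)$ is an enclosure.

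Finally, a convergent sequence $(y_k)$ lies in $\lambda V_m$ for some $\lambda>0$, and then \eqref{eq:valid} gives $x_k\in(1+\lambda)D_m$.
\end{proof}

\begin{lemma}\label{le:gap}
Let $\rho<\inf F$ be real and let $(x_n)$ be a sequence in $X$. Suppose that $F$ is the supremum of a family $\mathcal H$ of $c$-elementary functions, and that each $h\in\mathcal H$ satisfies $h(x_n)\le\rho$ for all large $n$. Then $F$ has an admissible perturbation with $Y=\R$ and $v(GD_c)=\rho$.
\end{lemma}
\begin{proof}
Let $h=c(\cdot,(x^*,u^*,\alpha))-\beta\in\mathcal H$. Only finitely many $n$ violate $h(x_n)\le\rho$. So there is $\lambda\ge0$ such that
\[
\tilde h(x,y)=c\big((x,y),((x^*,-\lambda),(u^*,-\lambda),\alpha)\big)-\beta
\]
satisfies $\tilde h(x_n,1/n)\le\rho$ for all $n$. The function $\Phi=\max\{\rho,\sup_{h\in\mathcal H}\tilde h\}$ is e-convex, and $\Phi(\cdot,0)=F$. Since $p\ge\rho$ and $p(1/n)=\rho$, we get $p^{**}(0)=\rho$.
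\end{proof}

\begin{theorem}\label{th:tight}
Let $X$ be reflexive and let $F$ be proper, e-convex and coercive.
\begin{enumerate}
\item[i)] If $F$ is tight, every admissible perturbation satisfies $p=p^{**}$ on $\dom p$. In particular $v(GP)=v(GD_c)$.
\item[ii)] If $F$ is not tight, then for every real $\rho<\inf F$ there is an admissible perturbation with $Y=\R$ and $v(GD_c)=\rho$.
\end{enumerate}
Hence the duality gap vanishes for all admissible perturbations if and only if $F$ is tight.
\end{theorem}
\begin{proof}
After a translation, $0\in\dom F$.

i) Let $y\in\dom p$ and let $r>p^{**}(y)$ be real. By \eqref{eq:cl} there are $(x_k,y_k)$ with $y_k\to y$ and $\Phi(x_k,y_k)\le r$. We claim that $(x_k)$ is bounded.

Otherwise we may assume that $\|x_k\|\to\infty$ and that $e_k=x_k/\|x_k\|$ converges weakly to some $e$. Fix $t>0$ and put $\theta_k=t/\|x_k\|$. For large $k$,
\[
\Phi(te_k,\theta_ky_k)\le\theta_kr+(1-\theta_k)F(0).
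\]
Since $\Phi^{**}$ is weakly lsc, Lemma~\ref{le:section} gives $F^{**}(te)=\Phi^{**}(te,0)\le F(0)$. As $t$ is arbitrary and $F^{**}$ is coercive, $e=0$.

Take the enclosure of Lemma~\ref{le:encl}. Choose $m$ and a weakly open $W$ such that $D_m\cap W$ is bounded and contains a point $z$, and fix $s\in(0,1)$ with $sz\in W$. The $x_k$ lie in a multiple of the convex set $D_m$, which contains $0$. So for each $t>0$ we have $te_k\in D_m$ for large $k$. Since $e_k\to0$ weakly, it follows that
\[
sz+(1-s)te_k\in D_m\cap W\qquad\text{for large }k.
\]
These points have norm at least $(1-s)t-\|z\|$, which is impossible for large $t$. This proves the claim.

A weak cluster point $x$ of $(x_k)$ satisfies $\Phi^{**}(x,y)\le r$. Thus $p(y)\le r$ by Lemma~\ref{le:section}, and so $p(y)=p^{**}(y)$.

ii) Let $(D_m)$ be an enclosure witnessing that $F$ is not tight. Every weak neighbourhood of $0$ meets $D_m$ in an unbounded set. Hence $0$ is in the weak closure of each of the decreasing sets
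\[
A_m=\{e:\|e\|=1,\ 4^me\in D_m\}.
\]
By (B1), each $A_m$ contains a weakly null sequence. All these sequences lie in one separable reflexive subspace, whose unit ball is weakly metrizable. We can therefore choose $e_n\in A_n$ with $e_n\to0$ weakly. By (B2), and because the sets $A_n$ decrease, we may assume that $(e_n)$ is a basis of its closed linear span $E$. Put $x_n=4^ne_n\in D_n$ and
\[
P=\{x^*\in X^*:\la x_n,x^*\ra\to-\infty\}.
\]

The set $P$ is norm dense. To see this, let $e_n^*\in E^*$ be the coefficient functionals. By (B2), the functionals $\psi-\sum_{n\ge N}2^{-n}e_n^*$, with $N\in\N$ and $\psi$ a finite linear combination of the $e_n^*$, are dense in $E^*$. Each of them takes the value $-2^n$ at $x_n$ for large $n$. The restriction map $X^*\to E^*$ is open, so their extensions form a dense subset of $X^*$ contained in $P$.

By coercivity, $F^*$ is bounded above near $0$, so it is continuous on the interior of its domain. If $x^*\in\dom F^*$ and $0<t<1$, then $tx^*$ lies in this interior and $F^*(tx^*)\le tF^*(x^*)+(1-t)F^*(0)$. Thus the supremum defining $F^{**}$ can be restricted to the interior of $\dom F^*$, and then, by density, to $P$:
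\[
F^{**}=\sup\{\la\cdot,x^*\ra-F^*(x^*):x^*\in P\cap\dom F^*\}.
\]
For each $z\in R$, choose $m$ with $z\notin D_m$ and an open halfspace $H_z\supseteq D_m$ not containing $z$. It contains $\dom F$ and all $x_n$ with $n\ge m$. Let $\mathcal H$ consist of the affine functions in the last display and the functions $\rho+\delta_{H_z}$, $z\in R$. Since $F=F^{**}$ outside $R$ by Lemma~\ref{le:struct}, the supremum of $\mathcal H$ is $F$. Lemma~\ref{le:gap} completes the proof.
\end{proof}

For tight objectives the e-convexity of $C$ can therefore be removed from the theorem of \cite{FGV}, and no closure is needed in \eqref{S}.

\begin{corollary}\label{co:tight}
Let $X$ be reflexive, $F$ coercive and tight, and $\Phi$ admissible. Then converse duality holds whenever $(GP)$ is solvable, in particular under the second half of \eqref{C5} alone. If $X$ is also separable, it holds if and only if
\[
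(F^*)'(0;-u^*)+\alpha>0\qquad\text{for all }(u^*,\alpha)\in K.
\]
\end{corollary}
\begin{proof}
The first assertion follows from Theorem~\ref{th:tight}. For $x^*$ of small norm, $F-x^*$ is coercive and tight, so the theorem gives $q(x^*)=F^*(x^*)$. Hence $q'(0;\cdot)=(F^*)'(0;\cdot)$ is convex and norm continuous, and by reflexivity it equals $\sigma$. Apply Corollary~\ref{co:sep}.
\end{proof}

\begin{remark}\label{re:lsc}
In finite dimensions every $F$ is tight. Example~\ref{ex:stadium} therefore shows that the hypotheses of the corollary do not force $C$ to be e-convex. If $\dim X=\infty$ and $F$ is lsc, then $R=\emptyset$, and the enclosure $D_m=X$ shows that $F$ is not tight.
\end{remark}

\subsection{Open feasible sets}

The following lemma is a version for convex sets of Fonf's results on boundaries in spaces without $c_0$ \cite{Fo1,Fo2}. The idea of the proof is his.

\begin{lemma}\label{le:fonf}
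Suppose that $X$ has no subspace isomorphic to $c_0$, and let $U$ be nonempty, bounded, open and convex. If $D_m\supseteq U$ are decreasing e-convex sets with $\bd U\cap\bigcap_mD_m=\emptyset$, then some $D_m$ is bounded.
\end{lemma}
\begin{proof}
Assume that $0\in U$, and let $\mu$ be the Minkowski functional of $U$. If all $D_m$ are unbounded, there are $z_m\in D_m$ with $\mu(z_m)\ge4^m$. Choose $t_m\in(0,4^{-m}]$ inductively so that
\[
\max_{I\subseteq\{1,\dots,m\}}\mu\Big(\sum_{k\in I}t_kz_k\Big)=1-2^{-m}.
\]
This is possible because the left-hand side is continuous in $t_m$, equals $1-2^{1-m}$ at $t_m=0$, and is at least $1$ at $t_m=4^{-m}$.

All finite subsums of $\sum t_kz_k$ lie in $U$. By (B3) the set of all subsums is compact, and the supremum of $\mu$ over it is $1$. So some subsum $w=\sum_{k\in I}t_kz_k$ lies in $\bd U$. Choose $m$ with $w\notin D_m$. Since $0\in D_m$, there is $u^*$ with $\la w,u^*\ra=1$ and $u^*<1$ on $D_m$. Then $u^*\le\mu$, and $\la z_k,u^*\ra<1$ for $k\ge m$. Splitting the sum at $m$ gives the contradiction
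\[
1=\la w,u^*\ra\le1-2^{1-m}+\sum_{k\ge m}4^{-k}<1.\qedhere
\]
\end{proof}

\begin{proposition}\label{pr:open}
Let $X$ be reflexive. Suppose that, for some weakly open convex set $W$, the set $U=W\cap\dom F$ is nonempty, bounded and norm open, and that $F$ is bounded above on $U$. Then $F$ is tight.
\end{proposition}
\begin{proof}
A point of $W\cap\bd U$ is not in $\dom F$, because $U$ is open. It is in $\dom F^{**}$, because $F$ is bounded above on $U$. So $W\cap\bd U\subseteq R$. For any enclosure $(D_m)$, Lemma~\ref{le:fonf} now applies to the sets $D_m\cap W$.
\end{proof}

Thus one bounded open slice of the feasible set suffices, and the constraints outside that slice may be closed. When the whole feasible set is bounded and open, we can determine exactly which spaces have the gap-free property.

\begin{theorem}\label{th:spaces}
Let $X$ be a Banach space. Let $\mathcal F$ be the class of proper e-convex functions on $X$ that have a bounded open domain and are bounded above on it.
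\begin{enumerate}
\item[i)] $X$ is reflexive if and only if converse duality holds for every admissible perturbation of every $F\in\mathcal F$ that has a minimizer. In this case the duality gap vanishes for every admissible perturbation of every $F\in\mathcal F$.
\item[ii)] $X$ has no subspace isomorphic to $c_0$ if and only if converse duality holds for every admissible perturbation of every $F\in\mathcal F$ that is Fr\'echet differentiable at some minimizer.
\end{enumerate}
When either property fails, it fails with $Y=\R$.
\end{theorem}
\begin{proof}
i) If $X$ is reflexive, apply Proposition~\ref{pr:open} with $W=X$, and then Theorem~\ref{th:tight}.

Otherwise take the sequences of (B4) and a weak$^*$ cluster point $x^*$ of $(x_k^*)$. Then $\la x_n,x^*\ra=0$ for all $n$. Let $U$ be the open ball of radius $2$ centred at $0$, and put
\[
F=\sup_k\,\la\cdot,x^*-x_k^*\ra+\delta_U .
\]
Then $F\in\mathcal F$, and $F\ge0=F(0)$ because $x^*$ is a cluster point. Moreover, $F$ is the supremum of the functions $\la\cdot,x^*-x_k^*\ra+\delta_H$, where $H\supseteq U$ is an open halfspace. Such a function equals $-1/2$ at $x_n$ for $n\ge k$. Lemma~\ref{le:gap} gives a perturbation with $v(GD_c)=-1/2$.

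ii) Suppose that $X$ does not contain $c_0$, and let $\Phi$ be an admissible perturbation of such an $F$. We may assume that the minimizer is $0$ and that $F(0)=0$. The derivative there is $0$. If $d<-\gamma<0$, then by \eqref{eq:cl} there are $(x_k,y_k)$ with $y_k\to0$ and $\Phi(x_k,y_k)\le-\gamma$. As $\bd(\dom F)\subseteq R$, Lemmas~\ref{le:encl} and~\ref{le:fonf} show that $M=\sup_k\|x_k\|$ is finite.

Given $\eta>0$, choose $\tau\in(0,1]$ with $F(x)\le\eta\tau$ for $\|x\|\le\tau$. Since $\Phi^{**}(0,0)=0$, there is $(x^*,y^*)$ with $\Phi^*(x^*,y^*)\le\eta\tau$. Then $\la x,x^*\ra\le2\eta\tau$ for $\|x\|\le\tau$, so $\|x^*\|\le2\eta$. Consequently
\[
-\gamma\ge\Phi(x_k,y_k)\ge-2\eta M+\la y_k,y^*\ra-\eta .
\]
Letting $k\to\infty$ and then $\eta\downarrow0$ gives a contradiction. Hence $d=0=F(0)$.

Conversely, let $E\subseteq X$ be a closed subspace with a basis $(b_k)$ equivalent to the unit vector basis of $c_0$. Extend the coefficient functionals to $b_k^*\in X^*$ with $\kappa=\sup_k\|b_k^*\|<\infty$, and put
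\[
\mu(x)=\max\Big\{\sup_k|\la x,b_k^*\ra|,\ 2\kappa\dist(x,E)\Big\},\qquad U=\{\mu<1\}.
\]
The set $U$ is open and convex. It is bounded, since each $x\in U$ is within $1/\kappa$ of a vector of $E$ whose coefficients are at most $2$ in modulus. So $F=\delta_U$ belongs to $\mathcal F$ and is Fr\'echet differentiable at its minimizers. Put $x_n=4^nb_n$.

For each $z\notin U$ there is $u_z^*\le\mu$ with $\la z,u_z^*\ra\ge1$ and $\la x_n,u_z^*\ra=0$ for large $n$. Indeed, if $2\kappa\dist(z,E)\ge1$, the Hahn--Banach theorem provides such a functional vanishing on $E$. Otherwise $\limsup_k|\la z,b_k^*\ra|\le\kappa\dist(z,E)<1/2$. Then $\sup_k|\la z,b^*_k\ra|$, which is at least $1$, is attained, and some $\pm b_k^*$ will do.

Let $\varphi=\sum_{k\ge1}2^{-k}b_k^*$, so that $|\varphi|<1$ on $U$. Then $F$ is the supremum of the functions
\[
-\frac{1+\varphi}{i}+\delta_{\{u_z^*<1\}}\qquad(i\in\N,\ z\notin U).
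\]
For large $n$, such a function equals $-(1+2^n)/i$ at $x_n$. Lemma~\ref{le:gap} gives a perturbation with $v(GD_c)=-1$.
\end{proof}

Theorem~\ref{th:spaces}, together with Theorem~\ref{th:tight}\,ii) and Remark~\ref{re:lsc}, proves the statements about the two balls of $\ell_2$ in the introduction. The metrizability of $Y$ cannot be omitted.

\begin{example}
Let $X$ be the $\ell_2$-sum of the spaces $\ell_\infty^n$, which is reflexive, and let $U$ be its open unit ball. Let $B$ be the set of norm-one functionals with at most one nonzero coordinate in each block, so that $\|x\|=\max_{u^*\in B}\la x,u^*\ra$. Let $\varphi$ be a norm-one functional with no zero coordinate. It is not in the linear span of $B$. For $Y=\R^{\N}\times\R^B$ define
\[
\Phi(x,y)=\begin{cases}\sup_{i\in\N}\{(\varphi(x)-1)/i-y_i\}&\text{if }\la x,u^*\ra<1+y_{u^*}\text{ for all }u^*\in B,\\+\infty&\text{otherwise.}\end{cases}
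\]
This function is e-convex, and $\Phi(\cdot,0)=\delta_U$. Any $y^*\in Y^*$ involves only finitely many coordinates. Take $y$ equal to $0$ in those coordinates, and take $x$ annihilated by the corresponding elements of $B$, with $\varphi(x)$ arbitrarily negative. Choosing the remaining coordinates of $y$ large enough makes $\Phi_{y^*}(x,y)$ arbitrarily negative. Hence $v(GD_c)=-\infty$, while $v(GP)=0$.
\end{example}

\section{Final Remarks and Open Questions}\label{se6}

The two assumptions of even convexity in the theorem of \cite{FGV} play different roles. That of $C$ is needed only on the vertical axis, and it then excludes a duality gap whatever $\Phi$ is. That of $\Phi$ leads to the dual criterion \eqref{S}. In reflexive spaces it also excludes a gap by itself, for all admissible perturbations of a coercive objective, exactly when the objective is tight.

Two questions are not settled here. Theorem~\ref{th:tight} assumes coercivity, and we do not have a description of the noncoercive objectives that are gap-free under all admissible perturbations. Also, the counterexample in Theorem~\ref{th:dual} uses a large parameter space. We have not determined the spaces $X$ in which \eqref{S} is exact when $Y$ is restricted to be finite-dimensional.

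\end{document}
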